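# The Price of Feasibility in Min-Max Stackelberg Games with a Lagrangian Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

In a min-max Stackelberg game, the leader's strategy constrains the follower's. Goktas and Greenwald proposed solving such games by gradient descent ascent, using an oracle for the optimal Karush-Kuhn-Tucker (KKT) multipliers and projecting the follower onto its feasible set. They claimed an iteration complexity of $O(\varepsilon^{-2})$. We determine the best dimension-free rate of any method that has this oracle and evaluates the objective only at feasible profiles. We assume that the objective and the known constraints are convex-concave with bounded gradients on bounded convex sets, and that Slater's condition holds with a constant margin. No bound on second derivatives is assumed. An $\varepsilon$-Stackelberg equilibrium then requires $\Theta(\varepsilon^{-8/3})$ gradient queries with one coupling constraint, and $\Theta(\varepsilon^{-4})$ queries with arbitrarily many. If queries may violate the constraints by $\kappa$, the complexities are $\Theta(\varepsilon^{-2}(\varepsilon+\kappa)^{-2/3})$ and $\Theta(\varepsilon^{-2}(\varepsilon+\kappa)^{-2})$ for all small $\varepsilon$ and $\kappa$. The rate $O(\varepsilon^{-2})$ thus requires violations of constant order. The lower bounds hold for randomized methods in dimension $\mathrm{poly}(1/\varepsilon)$, and they refute the guarantee claimed for the projected algorithm. The upper bounds are deterministic, and count queries rather than running time.

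## 1 Introduction

A **min-max Stackelberg game** is a problem of the form
$$\min_{x\in X}\ \max_{y\in Y:\,g(x,y)\ge 0} f(x,y),\qquad g=(g_1,\dots,g_K).$$
Such games model robust optimization and competitive equilibria of Fisher markets [5]. They are NP-hard even when $f$ is convex-concave and $g$ is affine [13].

Goktas and Greenwald [6] avoid this hardness by assuming a **Lagrangian oracle**, which supplies optimal KKT multipliers $\lambda^*$. The Lagrangian $f+\lambda^*\cdot g$ is convex-concave, so gradient descent ascent (GDA) on it finds an $\varepsilon$-optimal strategy for the leader in $O(\varepsilon^{-2})$ steps. Its iterates ignore the constraints, however, and it may fail to recover the follower's strategy. They therefore propose a second algorithm, GDALO, in which the follower ascends $f$ and is projected onto its current feasible set. They claim the same rate for a random iterate of GDALO, and their experiments lead them to suggest it for the average iterate too.

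Feasibility matters when the iterates are actually played. A buyer can try only the bundles she can afford, and a payoff may be observable only at feasible profiles. In convex minimization over a known set this restriction is free, since the projected subgradient method is optimal. We show that it has a polynomial price in Stackelberg games, and we compute that price. The following example illustrates the mechanism.

**Example 1.1.** Let $x$ range over a simplex with a hidden vertex $u$. Let $y=(s,w)$ be constrained by $s\le0$, and let $\varphi$ be a concave function whose small positive values are hard to locate. Put
$$f(x,y)=\min_{0\le m\le1}\ (1-m)\,(s+\varphi(w))+(m-x_u)_+ .$$
While $s+\varphi(w)<0$, the minimum is at $m=0$, and $f$ says nothing about $u$. Once $0<s+\varphi(w)<1$, we have $f=(1-x_u)(s+\varphi(w))$, whose gradient reveals $u$. A feasible method must first solve the follower's problem. An unrestricted method can just increase $s$.

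To get more than a constant factor, one must chain many such stages while keeping $f$ convex-concave. The obstacle is that the leader can average the strategies of different stages. In a game with independent strategy sets, this averaging solves the game in $O(\varepsilon^{-2})$ steps. A coupling constraint lets the follower punish the average. We show that one bilinear constraint sustains about $\varepsilon^{-2/3}$ stages, and that polynomially many constraints sustain about $\varepsilon^{-2}$.

Our results are summarized below. They concern dimension-free query complexity, given the Lagrangian oracle, for convex-concave games with bounded gradients and a constant Slater margin (Assumption 2.1), when $\varepsilon+\kappa\le1/200$.

| Queries allowed | One constraint | Any number of constraints |
|---|---|---|
| Feasible | $\Theta(\varepsilon^{-8/3})$ | $\Theta(\varepsilon^{-4})$ |
| Violation at most $\kappa$ | $\Theta(\varepsilon^{-2}(\varepsilon+\kappa)^{-2/3})$ | $\Theta(\varepsilon^{-2}(\varepsilon+\kappa)^{-2})$ |
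| Unrestricted (from [10, 11]) | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2})$ |

Section 3 gives the lower bounds, which apply even to estimating the value of the game. With many constraints, they show that no feasible method improves on the cost of two nested subgradient loops. Section 4 gives matching algorithms. Section 5 deduces that the worst-case error of GDALO after $n$ iterations, with its prescribed learning rates, is $\Omega(n^{-3/8})$ with one constraint and $\Omega(n^{-1/4})$ in general. Since the lower bounds hold for all methods, no modification that keeps the iterates nearly feasible can restore the rate $n^{-1/2}$.

**Related Work.** The nested method of Goktas and Greenwald [5] uses $O(\varepsilon^{-3})$ iterations, assuming Lipschitz gradients and a convex value function. We assume neither. Goktas, Zhao and Greenwald [7] combine the Lagrangian oracle with no-regret learning, without keeping play feasible. The $O(\varepsilon^{-2})$ rate of GDA on convex-concave functions is classical [10]. The only earlier lower bound we know of in the presence of the oracle is the $\Omega(\varepsilon^{-2})$ inherited from convex minimization [11]. The hardness results for coupled constraints in [1, 13] do not assume the oracle.

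Sachs et al. [12] give an always-feasible method for a class of generalized Nash equilibrium problems. Usmanova and Levy [14] study safe optimization, where a single agent must respect a constraint while learning it. In our model the constraints are fully known.

Our lower bounds use the chain technique of Nemirovski and Yudin [11], in the randomized form developed in [2, 15], together with local smoothing in the spirit of [8]. The closest construction is that of Carmon, Jambulapati, Jin and Sidford [4] for minimizing a maximum of convex losses. It is a chain of $\varepsilon^{-2/3}$ links, each expensive to discover. The same exponent governs ball optimization oracles [3]. Those papers concern a single player, and the $\varepsilon^{-8/3}$ term in [4] appears only in an upper bound. Our algorithms build on level methods [9] and on the mistake-bound argument for the perceptron.

## 2 Preliminaries

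**Notation.** We write $[n]=\{1,\dots,n\}$ and $(a)_+=\max\{a,0\}$. The probability simplex in $\mathbb R^n$ is $\Delta_n$, and $\Pi_C$ is the projection onto a closed convex set $C$. Norms are Euclidean unless marked otherwise. Inequalities between vectors are coordinatewise.

**Problem Definition.** For a game $(X,Y,f,g)$, let
$$Y(x)=\{y\in Y: g(x,y)\ge0\},\qquad V(x)=\max_{y\in Y(x)}f(x,y),\qquad V^*=\min_{x\in X}V(x).$$
As in [6], a profile $(x,y)$ with $y\in Y(x)$ is an **$\varepsilon$-Stackelberg equilibrium** if $V(x)-\varepsilon\le f(x,y)\le V^*+\varepsilon$. This implies $V(x)\le V^*+2\varepsilon$.

We use a normalized form of the assumptions of [6]. The particular constants are chosen for convenience.

**Assumption 2.1.**
1. $X$ and $Y$ are non-empty compact convex sets, each contained in the ball of radius 2 about the origin.
2. $f,g_1,\dots,g_K$ are convex in $x$, concave in $y$, and continuously differentiable, with gradients of norm at most 2 on $X\times Y$.
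3. For each $x\in X$ there is $\hat y(x)\in Y$ with $g_k(x,\hat y(x))\ge1$ for all $k$.

A vector $\lambda^*\ge0$ is an **optimal multiplier** if $L=f+\lambda^*\cdot g$ satisfies $\min_X\max_Y L=V^*$. One exists by strong duality for the follower's problem.

A profile in $X\times Y$ is **$\kappa$-feasible** if $g_k(x,y)\ge-\kappa$ for all $k$. A **$\kappa$-feasible method** is given $X$, $Y$, $g$ and an optimal multiplier. It adaptively queries $\kappa$-feasible profiles and receives $f$ and $\nabla f$ there. It may randomize and perform any computation, and its output need not be a queried point.

**Mathematical Preliminaries.** We use the minimax theorem for continuous convex-concave functions on products of compact convex sets, and the following standard fact.

**Lemma 2.2.** Let $C_1\supseteq C_2\supseteq\cdots$ be non-empty closed convex sets, and let $z_t=\Pi_{C_t}(c)$. For $s\le t$,
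$$\|z_t-z_s\|^2\le\|z_t-c\|^2-\|z_s-c\|^2 .$$
In particular, if $c=0$ and the sets lie in $X$ or in $Y$, the squared displacements over non-overlapping time intervals sum to at most 4.

*Proof.* Since $z_t\in C_s$, we have $\langle z_t-z_s,\,z_s-c\rangle\ge0$. Expand $\|z_t-c\|^2$ and telescope. ∎

To **mollify** a function at radius $r$ is to convolve it with a fixed smooth, even probability density supported in the ball of radius $r$. This preserves Lipschitz constants and convexity-concavity. The value and all derivatives of the result at $z$ depend only on the original function within distance $r$ of $z$.

## 3 Lower Bounds for Feasible Methods

**Theorem 3.1.** Let $\varepsilon>0$ and $\kappa\ge0$ satisfy $\varepsilon+\kappa\le1/200$. There are two finite families of games satisfying Assumption 2.1, of dimension $\mathrm{poly}(1/\varepsilon)$, with query budgets $T$ as follows, where $c>0$ is an absolute constant.

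- **Family I** has one bilinear constraint, and $T\ge c\,\varepsilon^{-2}(\varepsilon+\kappa)^{-2/3}$.
- **Family II** has $\mathrm{poly}(1/\varepsilon)$ constraints, and $T\ge c\,\varepsilon^{-2}(\varepsilon+\kappa)^{-2}$.

The games in each family share $X$, $Y$, $g$ and the optimal multiplier $\lambda^*=0$. For either family, and any $\kappa$-feasible method that makes at most $T$ queries:

(a) If the method outputs $\hat x\in X$, then on some game $V(\hat x)>V^*+2\varepsilon$ with probability at least $9/10$.

(b) If the method outputs a number $\hat v$, then on some game $|\hat v-V^*|>\varepsilon$ with probability at least $9/20$.

We describe the games here and prove the two supporting lemmas in Appendix A.

**Parameters.** There are $N$ stages, each lasting $M$ queries. Let $\Gamma=1/(200(\varepsilon+\kappa))$, $M=\lfloor(15\varepsilon)^{-2}\rfloor$ and $\theta=M^{-1/2}$, so that $15\varepsilon\le\theta\le22\varepsilon$. Define $N$ and weights $a_1,\dots,a_N$ by
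$$\text{I:}\quad N=\lfloor\Gamma^{2/3}\rfloor,\quad a_k=2\theta\sqrt N\,(N+1-k);\qquad\qquad \text{II:}\quad N=\lfloor\Gamma^2\rfloor,\quad a_k=4\theta\sqrt N .$$
In both cases $a_1\le4\theta\Gamma$. Hence
$$\tfrac12\ge a_1\ge\dots\ge a_N\ge2\theta\sqrt N,\qquad a_1\kappa\le\theta/25. \tag{1}$$
Set
$$T=NM,\quad \rho=N^{-1/2},\quad \tau=\frac{\theta}{100T},\quad r=\frac\tau4,\quad d=\left\lceil\frac{40T}{r^2}\right\rceil,\quad \kappa'=\kappa+3\sqrt N\tau .$$

**Strategy sets.** Let
$$X=\Big\{x\in\mathbb R_+^{N\times d}:\ \sum_jx_{lj}\le\rho\ \text{ for all } l\Big\},$$
$$Y=\big\{(s,q,w)\in[-1,1]\times\mathbb R_+^{N\times d}\times\mathbb R_+^{T\times d}:\ \|q\|\le1,\ \|w\|\le1\big\}.$$
Every $x\in X$ has $\|x\|\le1$.

**Constraints.** Family I has the single budget constraint
$$g(x,y)=\langle q,x\rangle-s .$$
For Family II, put $x_{N+1,j}=0$, and for $(l,j)\in[N]\times[d]$ define
$$b_0(x)=\Big(\max_jx_{1j}-\frac\rho2\Big)_+,\qquad b_{lj}(x)=\max\Big\{0,\ \frac\rho2-x_{lj},\ \max_{j'}x_{l+1,j'}-\frac\rho2\Big\}.$$
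These functions are convex and 1-Lipschitz in $\|\cdot\|_\infty$. So are their mollifications $\tilde b$ at radius $r$, and $b\le\tilde b\le b+r$. The constraints are
$$g_0=\tilde b_0(x)-s,\qquad g_{lj}=\tilde b_{lj}(x)+q_{lj}-s .$$
In both families the constraint gradients have norm at most $\sqrt3$, and $\hat y=(-1,0,0)$ has margin at least 1.

**Objective.** A game is indexed by hidden data $u\in[d]^N$, $\pi\in[d]^T$ and $\beta\in\{0,\theta/6\}$.

For $k\in[N+1]$ and $l\in[N]$, let $m^k_l(q)=\max_j(q_{lj}-\tau)_+$. Here $j$ ranges over $[d]$ if $l<k$, and over $[d]\setminus\{u_l\}$ if $l\ge k$. Define
$$\text{I:}\quad\psi_k(q)=\rho\sum_lm_l^k(q);\qquad\qquad\text{II:}\quad\psi_k(q)=\max_lm_l^k(q).$$
Each $\psi_k$ is convex and 1-Lipschitz. The payoff of stage $k\in[N]$ is the concave function
$$h_k(y)=a_k\big(s-\psi_k(q)-\kappa'\big)+\varphi_k(w),\qquad \varphi_k(w)=\min_{(k-1)M<t\le kM}\big(w_{t,\pi_t}-(T+1-t)\tau\big).$$

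For $\alpha\in\Delta_{N+1}$, let $A_l=\alpha_1+\dots+\alpha_l$, with $A_0=0$. Let $x(\alpha)\in X$ have entries $x(\alpha)_{l,u_l}=\rho(1-A_l)$ and zeros elsewhere. On the whole ambient space, define
$$f^\circ(x,y)=\min_{\alpha\in\Delta_{N+1}}\ \sum_{k\le N}\alpha_kh_k(y)+\alpha_{N+1}\beta+\big(\|x-x(\alpha)\|_\infty-\tau\big)_+ . \tag{2}$$
The expression being minimized is jointly convex in $(x,\alpha)$ and concave in $y$, so $f^\circ$ is convex-concave. By (1), it is 2-Lipschitz. The objective $f$ is the mollification of $f^\circ$ at radius $r$. Thus Assumption 2.1 holds.

The first lemma says that the leader cannot do well without learning the last hidden index.

**Lemma 3.2.** In every game of either family, $V^*=\beta$ and $\lambda^*=0$ is an optimal multiplier. If $\beta=0$ and $x\in X$ has $x_{N,u_N}\le r$, then $V(x)\ge\theta/7$.

The second says that feasible queries reveal the hidden data in order. For $t\in[T]$, let $i(t)=\lceil t/M\rceil$. Call a profile **$t$-blind** if
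$$w_{t,\pi_t}\le r,\qquad\text{and}\qquad x_{l,u_l}\le r,\quad q_{l,u_l}\le r\quad\text{for all } l\ge i(t).$$

**Lemma 3.3.** For each $t\in[T]$ there is a function $f_t^\circ$, depending on the hidden data only through $\pi_1,\dots,\pi_t$ and $u_1,\dots,u_{i(t)-1}$, such that $f^\circ=f^\circ_t$ within distance $r$ of every $\kappa$-feasible $t$-blind profile.

*Proof of Theorem 3.1.* We may assume that the method makes exactly $T$ queries, and that they are $\kappa$-feasible whatever answers it receives. Draw $u$ and $\pi$ uniformly, independently of the method's random seed. Consider the *simulated run*, in which query $t$ is answered using the mollification of $f_t^\circ$. This run does not involve $\beta$.

In the simulated run, query $t$ is independent of $\pi_t$ and of $(u_l)_{l\ge i(t)}$. Each of its components $x,q,w$ has norm at most 1, so at most $r^{-2}$ of its entries exceed $r$. Hence query $t$ fails to be $t$-blind with probability at most $3/(r^2d)$. Likewise, an output $\hat x$ is independent of $u_N$, so $\hat x_{N,u_N}>r$ with probability at most $1/(r^2d)$. With probability at least $1-4T/(r^2d)\ge9/10$, none of these events occurs. In that case, Lemma 3.3 and induction on $t$ show that the true run equals the simulated run, for both values of $\beta$.

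For (a), take $\beta=0$. On this event, Lemma 3.2 gives $V(\hat x)-V^*\ge\theta/7>2\varepsilon$. For (b), draw $\beta$ uniformly. The two possible values of $V^*$ differ by $\theta/6>2\varepsilon$, so on this event $\hat v$ errs by more than $\varepsilon$ for at least one of them. In each case, averaging over the hidden data gives a fixed game. ∎

The proof is unchanged if a query returns derivatives of all orders.

## 4 Optimal Feasible Methods

**Theorem 4.1.** Let $0<\varepsilon\le1$ and $0\le\kappa\le1$. Under Assumption 2.1, a deterministic $\kappa$-feasible method finds an $\varepsilon$-Stackelberg equilibrium using

(a) $O(\varepsilon^{-2}(\varepsilon+\kappa)^{-2})$ queries, for any $K$;

(b) $O(\varepsilon^{-2}(\varepsilon+\kappa)^{-2/3})$ queries, if $K=1$.

The implied constants are absolute.

We describe the methods here and analyze them in Appendix B. Both bisect on the value of the game. Given a level $v$ and an accuracy $\gamma>0$, a **level test** either reports correctly that $V^*>v$, or returns $x$ with $V(x)\le v+5\gamma$.

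A query determines $L$ and $\nabla L$, and we will see that $L$ is 18-Lipschitz. From past queries $(x_t,y_t)$, $t\in[n]$, we form the **upper model**
$$F(x,y)=\min_{\alpha\in\Delta_n}\ \sum_t\alpha_t\Big(L(x_t,y_t)+\langle\nabla_yL(x_t,y_t),\,y-y_t\rangle\Big)+18\Big\|x-\sum_t\alpha_tx_t\Big\| .$$

**Algorithm 1** (Level test with radius $\rho$). Set $P=X$ and $x=\Pi_P(0)$, and start an epoch. An *epoch* started at the point $x_0$ has region $B=\{x'\in X:\|x'-x_0\|\le\rho\}$. Repeat the following round.

1. If some $x'\in X$ has $\max_{y\in Y(x')}F(x',y)\le v+5\gamma$, return $x'$.
2. Obtain $y$ from a follower rule, query $(x,y)$, and update $F$.
3. If $L(x,y)<v+2\gamma$, the round is a *miss*, and it ends.
4. Otherwise the round is a *hit*. Intersect $P$ with $\{x':L(x,y)+\langle\nabla_xL(x,y),x'-x\rangle\le v\}$. If $P$ is empty, report $V^*>v$. If not, set $x=\Pi_P(0)$, and start a new epoch if $x\notin B$.

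With many constraints, the follower simply relearns its strategy in each epoch.

**Algorithm 2** (Follower rule for any $K$). Let $\xi=\gamma/72$ and $\rho=(\kappa+\xi)/4$. Let $W=\{y\in Y:g(x_0,y)\ge-2\rho\}$ and
$$R=\{y\in W:\ F(x',y)\ge v+5\gamma\ \text{ for all }x'\in B\}.$$
Play $y=(1-\xi)\,\Pi_R(0)+\xi\,\hat y(x)$.

With one constraint, the follower can afford much larger epochs. It keeps a *global* strategy for each multiplier on a coarse grid, and reuses these across epochs. It learns a *local* strategy only for a grid cell in which the constraint changes sign. That cell may change many times within an epoch. The main point of the analysis is that discarded local work can be charged to the movement of the global strategies.

Let $\hat g=g+\kappa$, $F_\mu=F+\mu\hat g$ and $\rho=(\gamma+\kappa)^{1/3}$. Define the grid by
$$\mu_0=0,\qquad \gamma_j=\gamma+\frac{\kappa\mu_j}5,\qquad \mu_{j+1}=\min\Big\{240,\ \mu_j+\frac{\gamma_j}{4\rho}\Big\},$$
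stopping at the first $J$ with $\mu_J=240$. For $j<J$, let
$$S_j=\{y\in Y:\ F_{\mu_j}(x',y)\ge v+5\gamma_j\ \text{ for all }x'\in X\},$$
$$R_j=\{y\in Y:\ F_\mu(x',y)\ge v+3\gamma_j\ \text{ for all }x'\in B,\ \mu\in\{\mu_j,\mu_{j+1}\}\}.$$

**Algorithm 3** (Follower rule for $K=1$). In the first round, set $y^j=\Pi_{S_j}(0)$ for $j<J$. Throughout, $y^J$ denotes $\hat y(x)$. Say that cell $j<J$ *brackets* if $\hat g(x,y^j)<0\le\hat g(x,y^{j+1})$. In each round:

1. For each $j<J$, *refresh* $y^j$ to $\Pi_{S_j}(0)$ unless
$$F_{\mu_j}(x',y^j)\ge v+4\gamma_j\quad\text{for all }x'\in X. \tag{3}$$
2. If a *visit* to a cell is open, close it if the epoch has changed or the cell no longer brackets.
3. If no visit is open and $\hat g(x,y^0)\ge0$, play $y^0$ and skip the remaining steps.
4. If no visit is open, open one to a bracketing cell $j$. Record the current $y^j$ and $y^{j+1}$ as its two *anchors*.
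5. Let $j$ be the visited cell. Choose the anchor that is closer to $R_j$, and let $z$ be its projection onto $R_j$.
6. Let $i=j$ if $\hat g(x,z)\ge0$, and $i=j+1$ otherwise. Choose $\xi\in[0,1]$ with $\xi\hat g(x,z)+(1-\xi)\hat g(x,y^i)=0$. Play $y=\xi z+(1-\xi)y^i$.

## 5 Application to GDALO

GDALO [6, Algorithm 3], run for $n$ iterations with $\eta=n^{-1/2}$, performs the updates
$$x^{t+1}=\Pi_X\big(x^t-\eta\nabla_xL(x^t,y^t)\big),\qquad y^{t+1}=\Pi_{Y(x^t)}\big(y^t+\eta\nabla_yf(x^t,y^t)\big).$$
The convergence theorem in [6] asserts that the expected payoff of a uniformly random iterate is within $O(n^{-1/2})$ of $V^*$. Its constant depends only on initial distances and gradient bounds, so it is absolute under Assumption 2.1.

**Corollary 5.1.** There is $c>0$ such that, for every sufficiently large $n$, each of the following holds on some game (depending on $n$) that satisfies Assumption 2.1 and has one bilinear constraint, with GDALO started at the origin:
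$$\Big|\frac1n\sum_{t=1}^nf(x^t,y^t)-V^*\Big|>c\,n^{-3/8},\qquad\qquad V\Big(\frac1n\sum_{t=1}^nx^t\Big)-V^*>c\,n^{-3/8}.$$
With $\mathrm{poly}(n)$ convex-concave constraints, both statements hold with $n^{-1/4}$ in place of $n^{-3/8}$.

*Proof.* In the games of Theorem 3.1, the origin is feasible and $L=f$. We have $y^{t+1}\in Y(x^t)$ and $\|x^{t+1}-x^t\|\le2\eta$, so GDALO is a $4\eta$-feasible method. Take $\kappa=4n^{-1/2}$. Take $\varepsilon=cn^{-3/8}$ for Family I and $\varepsilon=cn^{-1/4}$ for Family II. For small $c$ and large $n$, we have $\kappa\le\varepsilon$ and $T\ge n+1$. Both averages are deterministic outputs, so Theorem 3.1 applies to them. ∎

The first inequality contradicts the asserted guarantee. The second rules out the suggested $O(n^{-1/2})$ rate for average iterates as a dimension-free bound. The gap in the proof in [6] is in the estimate for the follower's iterates. It uses the inequality $\|\Pi_{Y(x^t)}(z)-y\|\le\|z-y\|$ for every $y\in Y$, but this is guaranteed only for $y\in Y(x^t)$.

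## 6 Conclusion

A Lagrangian oracle reduces the leader's problem to a convex-concave saddle-point problem, but the full benefit requires evaluating the objective well outside the feasible set. Under Assumption 2.1, we found the exact trade-off between violation and queries, both for one constraint and for arbitrarily many.

Three cases remain open. For fixed $K\ge2$, our results place the exponent for feasible methods between $8/3$ and $4$. Our hard objectives are infinitely differentiable, but their second derivatives grow with $1/\varepsilon$, so games with uniformly Lipschitz gradients need a separate analysis. Finally, our hard games are not Fisher markets, and we make no claim about myopic best-response dynamics in those markets.

## A Omitted Proofs for Section 3

We first show how the follower punishes a mixture of stages.

**Lemma A.1.** Let $\alpha\in\Delta_{N+1}$ and $x\in X$. Put $p=A_N$ and $e=\|x-x(\alpha)\|_\infty$. Some $y\in Y(x)$ satisfies
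$$\sum_{i\le N}\alpha_ih_i(y)\ge p\Big(\frac\theta4-a_1\kappa'-T\tau-a_1e\Big).$$

*Proof.* Let $k\in[N]$ be the first index with $A_k\ge p/4$, and let $l=k-1$. Then $A_l\le1/4$. Set $w_{t,\pi_t}=\theta$ for the $M$ indices $t$ of stage $k$, and set all other entries of $w$ to zero. Then $\|w\|=1$ and
$$\sum_{i\le N}\alpha_i\varphi_i(w)\ge\theta\alpha_k-pT\tau. \tag{4}$$
We next find $s\ge0$ and $q$ such that $(s,q,w)\in Y(x(\alpha))$ and
$$\sum_{i\le N}\alpha_ia_i\big(s-\psi_i(q)\big)\ge\theta A_l . \tag{5}$$
If $l=0$, take $s=0$ and $q=0$. Now suppose $l\ge1$.

*Family I.* Let $q$ be the unit vector at $(l,u_l)$, and let $s=\rho(1-A_l)=\langle q,x(\alpha)\rangle$. Then $\psi_i(q)=0$ for $i\le l$, and $\psi_i(q)\le\rho$ for $i>l$. Since the $a_i$ decrease, the left side of (5) is at least
$$\rho(1-A_l)\sum_{i\le l}\alpha_ia_i-\rho A_l\sum_{l<i\le N}\alpha_ia_i\ \ge\ \rho A_l(1-A_l)(a_l-a_{l+1})=2\theta A_l(1-A_l)\ \ge\ \theta A_l .$$

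*Family II.* Let $s=\rho/4$. Let $q_{l',u_{l'}}=\rho/4$ for all $l'\ge l$, with zeros elsewhere, so that $\|q\|\le1/4$. We check the constraints at $x(\alpha)$, using $\tilde b\ge b\ge0$.

- For $j\ne u_{l'}$, we have $b_{l'j}\ge\rho/2$.
- For $l'\ge l$, we have $q_{l',u_{l'}}=s$.
- For $0\le l'<l$, row $l'+1$ of $x(\alpha)$ has the entry $\rho(1-A_{l'+1})\ge3\rho/4$. Hence $b_0\ge\rho/4$, and $b_{l',u_{l'}}\ge\rho/4$ for $1\le l'<l$.

Moreover, $\psi_i(q)=0$ for $i\le l$, and $\psi_i(q)\le s$ for all $i$. Since $a_is=\theta$, (5) follows.

Finally, take $y=(s-e,q,w)$. It lies in $Y$ because $e\le\rho\le1$. For the chosen $q$, every constraint is 1-Lipschitz in $x$ with respect to $\|\cdot\|_\infty$, so $y\in Y(x)$. Add (4) and (5), and use $A_l+\alpha_k\ge p/4$ and $\sum_{i\le N}\alpha_ia_i\le pa_1$. ∎

*Proof of Lemma 3.2.* Fix $x\in X$. With $p$ and $e$ as above, let $E(\alpha)=(e-\tau-r)_+$. Each $h_k$ is 2-Lipschitz, so bounding $f^\circ$ on the ball of radius $r$ gives
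$$f(x,y)\ge\min_\alpha\Psi(\alpha,y),\qquad \Psi(\alpha,y)=\sum_{k\le N}\alpha_k\big(h_k(y)-2r\big)+(1-p)\beta+E(\alpha).$$
The function $\Psi$ is convex in $\alpha$ and concave in $y$. By the minimax theorem, $V(x)\ge\min_\alpha\max_{y\in Y(x)}\Psi(\alpha,y)$.

Now apply Lemma A.1. By (1), we have $pa_1e\le p(\tau+r)/2+E(\alpha)/2$, and
$$a_1\kappa'+T\tau+2r+\frac{\tau+r}2\le\frac\theta{25}+4T\tau=\frac{2\theta}{25}.$$
Since $1/4-2/25>1/6$, we obtain
$$V(x)\ge\min_\alpha\Big[\frac{p\theta}6+(1-p)\beta+\frac{E(\alpha)}2\Big]\ge\beta. \tag{6}$$

Let $x^*=x(\alpha)$ for $\alpha=(0,\dots,0,1)$. Using this $\alpha$ in (2) shows that $f^\circ(x',\cdot)\le\beta$ whenever $\|x'-x^*\|\le r$. Hence $f(x^*,\cdot)\le\beta$, and
$$\beta\le V^*\le\min_X\max_Yf\le\beta .$$
So $V^*=\beta$, and $\lambda^*=0$ is optimal.

Suppose that $\beta=0$ and $x_{N,u_N}\le r$. Then $E(\alpha)\ge\rho(1-p)-3\tau/2$, and $\rho\ge4\theta$ by (1). Thus (6) gives $V(x)\ge\theta/6-3\tau/4\ge\theta/7$. ∎

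*Proof of Lemma 3.3.* Write $i=i(t)$ and $\psi=\psi_{N+1}$. We first claim that every $\kappa$-feasible profile satisfies
$$s-\psi(q)\le\kappa+2\sqrt N\tau. \tag{7}$$
In Family I,
$$s-\kappa\le\langle q,x\rangle\le\rho\sum_l\max_jq_{lj}\le\psi(q)+\sqrt N\tau .$$
In Family II, if no entry of $x$ reaches $\rho/2$, then $b_0(x)=0$. Otherwise, take an entry $x_{lj}\ge\rho/2$ with $l$ maximal. Then $b_{lj}(x)=0$. In either case the corresponding constraint gives $s-\kappa\le r+\max_{l,j}q_{lj}\le r+\tau+\psi(q)$. This proves (7).

Define $f_t^\circ$ by making three changes to (2):

- Restrict $\alpha$ to have support in $[i]$.
- In every $m_l^k$ with $l\ge i$, maximize over all $j\in[d]$.
- In $\varphi_i$, drop the terms with index greater than $t$.

For $\alpha$ supported in $[i]$, the rows $l\ge i$ of $x(\alpha)$ vanish. So $f_t^\circ$ depends only on the stated data.

Let $(x',s',q',w')$ be within distance $r$ of a $\kappa$-feasible $t$-blind profile. We show that none of the three changes alters the value there.

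For $l\ge i$ we have $q'_{l,u_l}\le\tau/2$. So the second change has no effect, and $\psi_k(q')=\psi(q')$ for all $k\ge i$.

The term of $\varphi_i(w')$ with index $t$ is at most $\tau/2-(T+1-t)\tau$, which is negative. Every term with a larger index, in any stage, is at least $3\tau/4-(T+1-t)\tau$. So the third change has no effect. It also follows that $\varphi_i(w')\le0$, and $\varphi_i(w')\le\varphi_k(w')$ for $i<k\le N$.

By (7), $s'-\psi(q')-\kappa'\le2r-\sqrt N\tau\le0$. This is where feasibility is used. Since $0<a_k\le a_i$ for $k\ge i$, we conclude that at this point
$$h_i\le h_k\quad(i<k\le N),\qquad h_i\le0\le\beta .$$
Given any $\alpha$, move all its mass on indices above $i$ to the index $i$. This does not increase the payoff terms of (2). It changes $x(\alpha)$ only by zeroing the entries $(l,u_l)$ with $l\ge i$, where $|x'_{l,u_l}|\le\tau/2$. So it does not increase the penalty term either. Hence the first change has no effect. ∎

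## B Omitted Proofs for Section 4

### B.1 The level test

Let $x^*$ minimize $\max_YL(\cdot,y)$, so that $L(x^*,\cdot)\le V^*$. Then
$$f(x^*,\hat y(x^*))+\|\lambda^*\|_1\le V^*\le V(x^*)\le f(x^*,\hat y(x^*))+8 .$$
Thus $\|\lambda^*\|_1\le8$ and $\|\nabla L\|\le18$, so $L$ varies by at most 108 on $X\times Y$. In this appendix we assume that at least one query has been made, and that
$$0<\gamma\le11,\qquad L\ge v-216\ \text{ on }X\times Y. \tag{8}$$
The bisection in Section B.4 guarantees both.

The model $F$ is convex-concave and 18-Lipschitz in each argument, and it can only decrease as queries are added. Concavity in $y$, convexity in $x$ and the Lipschitz bound give $F\ge L$. Equality holds at each queried point. In particular, after a miss at $(x,y)$, the updated model has $F(x,y)<v+2\gamma$.

Whenever the follower rule is called, step 1 of Algorithm 1 has not returned. So
$$\max_{y\in Y(x')}F(x',y)>v+5\gamma\quad\text{for all }x'\in X. \tag{9}$$

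**Lemma B.1.** Any answer given by Algorithm 1 is correct. There are $O(\gamma^{-2})$ hits and at most $1+4/\rho^2$ epochs.

*Proof.* On feasible profiles $f\le L\le F$, so a returned point has $V(x')\le v+5\gamma$. If $V^*\le v$, convexity shows that $x^*$ satisfies every cut, so $P$ never becomes empty.

Each hit that leaves $P$ non-empty moves $x$ by at least $2\gamma/18$. The starting points of consecutive epochs are more than $\rho$ apart. Both counts now follow from Lemma 2.2. ∎

### B.2 Any number of constraints

**Lemma B.2.** With Algorithm 2, the level test is $\kappa$-feasible and makes $O(\gamma^{-2}(\gamma+\kappa)^{-2})$ queries.

*Proof.* For $x'\in B$, we have $Y(x')\subseteq W$, and $g(x',\cdot)\ge-4\rho=-\kappa-\xi$ on $W$. By (9) and the minimax theorem on $B\times W$, the set $R$ is non-empty. It is closed and convex, and it shrinks during an epoch.

Let $z=\Pi_R(0)$. By concavity, the point played satisfies $g(x,y)\ge-(1-\xi)(\kappa+\xi)+\xi\ge-\kappa$. Also $\|y-z\|\le4\xi=\gamma/18$.

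After a miss, therefore, $F(x,z)<v+3\gamma$. The next projection in the same epoch is then at distance at least $\gamma/9$ from $z$. By Lemma 2.2, each epoch has $O(\gamma^{-2})$ misses. Now apply Lemma B.1. ∎

### B.3 One constraint

**Lemma B.3.** If $K=1$, then with Algorithm 3 the level test is $\kappa$-feasible and makes $O(\gamma^{-2}(\gamma+\kappa)^{-2/3})$ queries.

*Proof.* For $0\le\mu\le240$, the function $F_\mu$ is convex-concave and 500-Lipschitz in $y$.

**Step 1: the rule is well defined.** By (9), for all $x'\in X$ and $\mu\ge\mu_j$,
$$\max_{y\in Y}F_\mu(x',y)\ge v+5\gamma+\mu\kappa\ge v+5\gamma_j. \tag{10}$$
So $S_j$ is non-empty, by the minimax theorem.

For $R_j$, consider
$$G((x',\mu),y)=F_{\mu_j}(x',y)+(\mu-\mu_j)\,\hat g(x_0,y),\qquad (x',\mu)\in B\times[\mu_j,\mu_{j+1}].$$
This function is jointly convex in $(x',\mu)$ and concave in $y$. It differs from $F_\mu(x',y)$ by at most $2\rho(\mu_{j+1}-\mu_j)\le\gamma_j/2$. By (10) and the minimax theorem for $G$, some $y$ has $F_\mu(x',y)\ge v+4\gamma_j$ for all such $(x',\mu)$. So $R_j$ is non-empty.

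All these sets are closed and convex. The sets $S_j$ shrink throughout the test, and the sets $R_j$ shrink within each epoch.

In step 4 of the rule, a bracketing cell exists because $\hat g(x,y^0)<0<\hat g(x,y^J)$. In step 6, the weight $\xi$ exists by the choice of $i$. Concavity then gives $\hat g(x,y)\ge0$, so every query is $\kappa$-feasible.

**Step 2: refreshes.** Let $H=\sum_{j<J}\gamma_j^{-2}$. We have $J\le1+960\rho/\gamma$. We also have $\gamma_{j+1}=\gamma_j(1+\kappa/(20\rho))$ whenever $j+1<J$. Therefore
$$H\le\gamma^{-2}\Big(1+\min\Big\{\frac{960\rho}\gamma,\frac{20\rho}\kappa\Big\}\Big)=O\big(\gamma^{-2}(\gamma+\kappa)^{-2/3}\big),$$
where the second entry of the minimum is omitted if $\kappa=0$.

A refresh moves $y^j$ by at least $\gamma_j/500$. By Lemma 2.2, there are $O(H)$ refreshes in total. A visit can close only after a hit or a refresh, and $H\ge\gamma^{-2}$. So there are $O(H)$ visits.

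**Step 3: classifying misses.** A miss when $y^0$ is played in step 3 forces a refresh of $y^0$ in the next round, unless the test ends. After a miss during a visit to cell $j$, the updated model satisfies
$$\xi F_{\mu_i}(x,z)+(1-\xi)F_{\mu_i}(x,y^i)=\xi F(x,z)+(1-\xi)F(x,y^i)\le F(x,y)<v+2\gamma .$$
So at least one of $F_{\mu_i}(x,y^i)$ and $F_{\mu_i}(x,z)$ is below $v+2\gamma$.

Suppose the first is. By (8), $F_{\mu_J}(x,y^J)\ge v+24>v+2\gamma$, so $i<J$. Then $y^i$ is refreshed in the next round, unless the test ends. By Step 2, there are $O(H)$ misses of the kinds considered so far.

Call the remaining misses *local*. After a local miss, every point of the updated $R_j$ is at distance at least $\gamma_j/500$ from $z$.

**Step 4: local misses in one visit.** Consider a visit to cell $j$. Let $D$ be the smaller of the squared distances from its two anchors to $R_j$, measured when the follower plays in the last round of the visit. Since $R_j$ shrinks, the anchor used in any round of the visit has squared distance at most $D$ in that round.

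By Step 3 and Lemma 2.2, an anchor's squared distance grows by at least $(\gamma_j/500)^2$ between two local misses that use it. So the number of local misses in the visit is at most
$$2+2D\,(500/\gamma_j)^2 . \tag{11}$$
The additive terms 2 sum to $O(H)$ over all visits. It remains to sum $D/\gamma_j^2$.

**Step 5: charging visits.** At most one visit per epoch ends because the epoch or the test ends. Since $D\le16$, these visits contribute $O(\gamma^{-2}(1+\rho^{-2}))$.

Every other visit closes because its cell $j$ stops bracketing, with $B$ unchanged. Consider the round in which it closes. After step 1 of the rule, the global strategies satisfy (3) for the current model, and hence for all earlier models. For fixed $y$, the function $\hat g(\cdot,y)$ varies by at most $4\rho$ on $B$. Also $4\rho(\mu_{j+1}-\mu_j)\le\gamma_j$. There are two cases.

- Suppose $\hat g(x,y^j)\ge0$. Then for all $x'\in B$,
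$$F_{\mu_{j+1}}(x',y^j)\ge F_{\mu_j}(x',y^j)-\gamma_j\ge v+3\gamma_j .$$
With (3), this shows that $y^j$ lies in the set $R_j$ of the visit's last round.
- Suppose $\hat g(x,y^{j+1})<0$. Then $j+1<J$, and for all $x'\in B$,
$$F_{\mu_j}(x',y^{j+1})\ge F_{\mu_{j+1}}(x',y^{j+1})-\gamma_j\ge v+3\gamma_j .$$
With (3), this shows that $y^{j+1}$ lies in that set.

In either case, $D$ is at most the squared displacement of $y^j$, or of $y^{j+1}$ with $j+1<J$, between the opening and the closing of the visit. Visits occupy non-overlapping time intervals. By Lemma 2.2, the values $D$ over all such visits to cell $j$ sum to at most 8. These visits therefore contribute $O(H)$ to the sum of (11).

These counts apply to every finite initial segment of the run, so the test terminates. Adding hits and misses gives
$$O\big(H+\gamma^{-2}(1+\rho^{-2})\big)=O\big(\gamma^{-2}(\gamma+\kappa)^{-2/3}\big)$$
queries. ∎

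### B.4 Proof of Theorem 4.1

Query one feasible profile, and let $L_0$ be the value of $L$ there. We maintain an interval $[\underline v,\overline v]$ and a point $\bar x\in X$ with
$$\underline v\le V^*\le V(\bar x)\le\overline v .$$
Initially, $[L_0-108,\,L_0+108]$ and any $\bar x$ will do, because $V^*=\min_X\max_YL$ and $f\le L$ on feasible profiles.

While the length $\ell$ of the interval exceeds $\varepsilon$, run the level test at its midpoint $v$ with $\gamma=\ell/20$. Condition (8) holds. If the test reports $V^*>v$, set $\underline v=v$. Otherwise, take the returned point as $\bar x$ and set $\overline v=v+5\gamma$. The new length is at most $3\ell/4$.

The accuracies $\gamma$ decrease geometrically and all exceed $\varepsilon/20$. So the bounds of Lemma B.2 sum to $O(\varepsilon^{-2}(\varepsilon+\kappa)^{-2})$, and those of Lemma B.3 sum to $O(\varepsilon^{-2}(\varepsilon+\kappa)^{-2/3})$. At the end, $V(\bar x)\le V^*+\varepsilon$.

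Finally, run projected gradient ascent on the concave, 2-Lipschitz function $f(\bar x,\cdot)$ over the known convex set $Y(\bar x)$. With $O(\varepsilon^{-2})$ feasible queries, it returns $\bar y\in Y(\bar x)$ with $f(\bar x,\bar y)\ge V(\bar x)-\varepsilon$ [11]. Since also $f(\bar x,\bar y)\le V(\bar x)\le V^*+\varepsilon$, the profile $(\bar x,\bar y)$ is an $\varepsilon$-Stackelberg equilibrium. ∎
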